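\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rcorr}{\operatorname{Rcorr}}
\newcommand{\Rcov}{\operatorname{Rcov}}
\newcommand{\hn}{\widehat\nabla}
\newcommand{\hR}{\widehat R}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\mathrm d}

\title{Perfect Riemannian correlation and the choice of base point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two congruent clouds of points in Euclidean space can always be perfectly correlated. We ask whether this remains true for the Riemannian correlation of Abuqrais and Pigoli, when the clouds are small and isotropic and the base point may be placed anywhere on the geodesic between their Fr\'echet means. We answer the question for every compact manifold. For means at distance $d$, the worst-case gap between $1$ and the best attainable correlation is of order $d^6$, is of order $d^{14}$, or vanishes to infinite order. The last case consists of the locally symmetric spaces and, up to local flat factors, the surfaces. The exponent $14$ occurs, up to coverings and flat factors, exactly on the non-round ellipsoids of dimension at least three. The proof classifies the compact manifolds whose Jacobi operator is recurrent along every geodesic.
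\end{abstract}

\noindent{\small\textbf{Keywords:} Geometric statistics, Riemannian correlation, Fr\'echet mean, Jacobi operator, Pseudosymmetric manifolds, Ellipsoids.}

\section{Introduction}

Many statistical methods for manifold-valued data begin by sending the observations to a tangent space (\cite{pennec06}). For a single random variable, the Fr\'echet mean is the obvious place to do this. For two variables with different means there is no obvious place, and any choice distorts the two variables in different ways.

\cite{AP} defined a Riemannian correlation by mapping both variables to the tangent space at a base point $p$. They recommended the midpoint of the two means, considered weighted points on the same geodesic, and proposed to study how the correlation varies along it. \cite{soto} showed that curvature makes the Riemannian covariance depend on $p$, and used parallel transport to define an alternative. In their simulation on the sphere, the Riemannian correlation is largest at the midpoint. The geometry of the midpoint is known from a different problem: \cite{pennec18} proved that the pole ladder, which transports vectors by reflecting through the midpoint, is exact on locally symmetric spaces, and that in general its leading error is given by the covariant derivative of the curvature.

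We consider a question which comes before the interpretation of any observed value: is there a base point at which the value $1$ can be attained at all? We take the most favourable data, namely two small isotropic clouds of the same size, and optimise over their joint distribution and over the geodesic between the means. Pennec's expansion suggests that the midpoint falls short of $1$ by order $d^6$ on manifolds that are not locally symmetric, and this is so. Moving the base point can do much better. On every surface it removes the loss completely. On a non-round ellipsoid of dimension at least three it reduces the loss to order $d^{14}$, and no further. Our main result, Theorem~\ref{main}, says that up to coverings and flat factors these are the only compact manifolds on which the order improves.

The problem leads to a curvature condition which turns out to be the pseudosymmetry of \cite{chaki}. It is weaker than the recurrence of \cite{walker}, and stronger than the commutation of the Jacobi operator with its derivative, studied by \cite{BV}. Curvature identities and local examples for Chaki's condition are collected in \cite{shaikh}. We know of no earlier classification of the compact Riemannian examples, and we give one in Theorem~\ref{class}.

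Section 2 recalls the geometric and statistical background. Section 3 defines the correlation loss and computes it along a single geodesic. Section 4 contains the classification and the main theorem. Section 5 describes the resulting base points in examples, and Section 6 discusses what remains open. Supporting proofs are in the appendix.

\section{An overview of Jacobi operators and Riemannian correlation}

\subsection{Jacobi operators}

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$. We write $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$ and $R(u,v,x,y)=\ip{R(u,v)x}{y}$. The Jacobi operator and its derivative are
\[
J_v=R(\cdot,v)v,\qquad J'_v=(\nabla_vR)(\cdot,v)v.
\]
Symmetric operators are identified with bilinear forms, and $\norm{\cdot}$ is the Frobenius norm. We write $f\lesssim g$ if $f=O(g)$, and $f\asymp g$ if also $g=O(f)$. For symmetric forms $B,C$, let $B\wedge C$ be the algebraic curvature tensor with
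\[
(B\wedge C)(x,y,y,x)=\tfrac12B(x,x)C(y,y)+\tfrac12B(y,y)C(x,x)-B(x,y)C(x,y).
\]
We use three classical algebraic facts.
\begin{enumerate}
\item[(F1)] A tensor $T$ with the symmetries of $\nabla R$, including the second Bianchi identity, vanishes if $T(v;x,v,v,x)=0$ for all $v,x$. Indeed, polarisation gives $T(u;x,v,v,x)=-2T(v;x,u,v,x)=-2T(x;v,u,x,v)$, while by the Bianchi identity the first of these three values of $T$ is the sum of the other two.
\item[(F2)] If $C,J$ are linear maps, $\operatorname{rank}J\ge2$, and $Cy,Jy$ are linearly dependent for every $y$, then $C$ is a multiple of $J$.
\item[(F3)] If $B\wedge B=C\wedge C$ and $\operatorname{rank}B\ge3$, then $C=\pm B$. This is the Beez--Killing lemma; see \citet[Chapter VII]{KN}.
\end{enumerate}

Let $G_p(x)$ be the matrix of the metric at $x$ in normal coordinates centred at $p$. Along a unit-speed geodesic $\gamma$, use a parallel orthonormal frame and write $J(r)=J_{\gamma'(r)}$. Let $\mathcal Y''+J\mathcal Y=0$, with $\mathcal Y(s)=0$ and $\mathcal Y'(s)=I$. The differential of $\exp_{\gamma(s)}$ at $(r-s)\gamma'(s)$ is $D(s,r)=\mathcal Y(r)/(r-s)$. Taylor's formula gives, uniformly in $\gamma$,
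\begin{equation}\label{G}
G_{\gamma(s)}(\gamma(r))=D(s,r)^TD(s,r)=I-\tfrac13(r-s)^2J\bigl(\tfrac{r+s}2\bigr)+O(|r-s|^4).
\end{equation}
This matrix fixes $\gamma'$, by the Gauss lemma.

\subsection{Riemannian correlation}

Let $X,Y$ be $M$-valued random variables supported in a geodesic ball about $p$ of radius less than $\operatorname{inj}(p)$. Following \cite{AP},
\[
\Rcov_p(X,Y)=\tr\operatorname{Cov}(\log_pX,\log_pY),\qquad
\Rcorr_p(X,Y)=\frac{\Rcov_p(X,Y)}{\sqrt{\Rcov_p(X,X)\Rcov_p(Y,Y)}}.
\]
The correlation lies in $[-1,1]$.

\section{Correlation loss}

\subsection{Definition of the correlation loss}

Let $U$ and $V$ be uniform on the unit balls of $T_\mu M$ and $T_\nu M$, and put $X_\varepsilon=\exp_\mu(\varepsilon U)$ and $Y_\varepsilon=\exp_\nu(\varepsilon V)$. For small $\varepsilon$, these variables have densities and have Fr\'echet means $\mu$ and $\nu$.

\begin{definition}[Correlation loss]
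Suppose that the distances from $p$ to $\mu$ and $\nu$ are less than $\operatorname{inj}(M)$. The correlation loss at $p$ is
\[
\delta_p(\mu,\nu)=1-\lim_{\varepsilon\to0}\ \sup\ \Rcorr_p(X_\varepsilon,Y_\varepsilon),
\]
where the supremum is over all couplings of $U$ and $V$. For $0<d<\operatorname{inj}(M)$, the correlation loss of $M$ is
\[
\Delta(d)=\sup_{\operatorname{dist}(\mu,\nu)=d}\ \min_{p\in[\mu,\nu]}\delta_p(\mu,\nu),
\]
where $[\mu,\nu]$ is the minimising geodesic.
\end{definition}

\begin{proposition}\label{metric}
The limit exists, and $\delta_p(\mu,\nu)=0$ if $G_p(\mu)=G_p(\nu)$. Uniformly for $p,\mu,\nu$ sufficiently close to one another,
\[
\delta_p(\mu,\nu)\asymp\min_{\lambda\in\RR}\norm{G_p(\nu)-\lambda G_p(\mu)}^2.
\]
If moreover $p\in[\mu,\nu]$, then $\delta_p(\mu,\nu)\asymp\norm{G_p(\nu)-G_p(\mu)}^2$.
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

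\subsection{The loss along a geodesic}

In this subsection $d=2t$, $\mu=\gamma(-t)$, $\nu=\gamma(t)$ and $p=\gamma(s)$ with $|s|\le t$.

\begin{proposition}\label{six}
At the midpoint, $\delta_p=O(d^6)$ uniformly in $\gamma$, and $\delta_p\asymp d^6$ if $J'(0)\neq0$. If $J(0)$ and $J'(0)$ are linearly independent, then $\min_p\delta_p\asymp d^6$.
\end{proposition}
\begin{proof}
By \eqref{G},
\begin{equation}\label{diff}
G_p(\nu)-G_p(\mu)=\tfrac43\,ts\,J(0)-\tfrac13\,t(t^2-s^2)J'(0)+O(t^4).
\end{equation}
Taking $s=0$ gives the first two claims. In the independent case, the first two terms together have norm $\asymp t(|s|+t^2-s^2)$, which is at least $t^3$ for $t\le1$.
\end{proof}

\begin{proposition}\label{exact}
If all the matrices $J(r)$, $|r|\le t$, are multiples of one matrix of rank one, then $\delta_p=0$ for some $p\in[\mu,\nu]$.
\end{proposition}
\begin{proof}
In a suitable frame, $D(s,r)=\operatorname{diag}(j(s,r),1,\dots,1)$. Here $j(r,r)=1$, and $j(s,r)=j(r,s)$ because the Wronskian is constant. The function $s\mapsto j(s,t)-j(s,-t)$ therefore takes opposite values at $s=\pm t$, and so it has a zero.
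\end{proof}

When $J$ has several non-zero eigenvalues, one base point has to balance all of them. If they vary in proportion, this is possible to a high order, but in general not exactly.

\begin{proposition}\label{fourteen}
Suppose that $J(r)=\rho(r)^{-4}J_0$, with $\rho$ smooth and positive. Then $\min_p\delta_p=O(d^{14})$, with a constant depending only on bounds for $J_0$, $1/\rho$, $\rho$ and finitely many derivatives of $\rho$. If $J_0$ has two distinct non-zero eigenvalues and $(\rho^2)'''(0)\ne0$, then $\min_p\delta_p\asymp d^{14}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{Classification results}

Proposition~\ref{six} shows that the order $d^6$ can be improved only on manifolds of the following kind.

\begin{definition}
$M$ is \emph{Jacobi-recurrent} if $J_v$ and $J'_v$ are linearly dependent for every $v\in TM$.
\end{definition}

We need six lemmas before we can list these manifolds. In all of them, $M$ is Jacobi-recurrent and $\Omega$ is a connected component of the open set $\{R\ne0\}$.

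\begin{lemma}\label{structure}
There is a smooth closed $1$-form $A$ on $\Omega$ such that $J'_v=4A(v)J_v$ and
\begin{equation}\label{chaki}
\begin{split}
(\nabla_uR)(x,y,z,w)={}&2A(u)R(x,y,z,w)+A(x)R(u,y,z,w)+A(y)R(x,u,z,w)\\
&+A(z)R(x,y,u,w)+A(w)R(x,y,z,u).
\end{split}
\end{equation}
For the connection $\hn_uv=\nabla_uv+A(u)v+A(v)u$, the $(0,4)$-tensor $R$ satisfies $\hn R=-2A\otimes R$. The curvature of $\hn$ is
\begin{equation}\label{hatR}
\hR(u,v)x=R(u,v)x+P(u,x)v-P(v,x)u,\qquad P=\nabla A-A\otimes A,
\end{equation}
and each of the endomorphisms $E=\hR(u,v)$ and $E=(\hn_w\hR)(u,v)$ satisfies
\begin{equation}\label{stab}
R(Ex,y,y,x)+R(x,Ey,y,x)=0\qquad\text{for all }x,y.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Equation \eqref{chaki} is Chaki's condition. That it forces $A$ to be closed is due to Ewert-Krzemieniewski; this fact and \eqref{stab} for $E=\hR(u,v)$ can be found in \citet[Section 4]{shaikh}.

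Let $a$ be the vector field dual to $A$. Write $A=-\dd\log\rho$, where $\rho>0$ is defined on the universal cover of $\Omega$, and hence along any geodesic in $\Omega$. Put $Q(w,u,v)=(\hn_wP)(u,v)$ and $q(v)=Q(v,v,v)$. Along a geodesic in $\Omega$,
\begin{equation}\label{ode}
\rho^4J_{\gamma'}\ \text{is parallel},\qquad \rho''=-\rho P(\gamma',\gamma'),\qquad(\rho^2)'''=-2\rho^2q(\gamma').
\end{equation}
The last identity follows by differentiating $\rho^3\rho''=-\rho^4P(\gamma',\gamma')$, since $q(v)=(\nabla_vP)(v,v)-4A(v)P(v,v)$. Note also that $\hn$-parallel transport preserves $R$ up to a positive factor, so the algebraic type of $R$ is constant on $\Omega$.

\begin{lemma}\label{nullity}
The nullity distribution $\cN=\{z:R(z,\cdot,\cdot,\cdot)=0\}$ is $\nabla$-parallel on $\Omega$, and $A$ vanishes on it.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{lemma}\label{recurrence}
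Suppose that, along every geodesic in $\Omega$ with $J_{\gamma'}\ne0$, the function $\rho^2$ is convex and is bounded on bounded intervals. Then $A=0$. Whenever $A=0$, we have $\Omega=M$ and $M$ is locally symmetric.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

If $q$ vanishes throughout $\Omega$, then $\rho^2$ is a polynomial of degree at most two along geodesics, and this case will be easy. The central step is that any other behaviour determines the form of $R$.

\begin{lemma}\label{algebra}
Suppose that $\cN$ has codimension at least three and that $q\not\equiv0$ at some point of $\Omega$. Then one of the following holds at every point of $\Omega$:
\begin{enumerate}
\item[(I)] $R=\sigma B\wedge B$, where $\sigma=\pm1$ is fixed and $B$ has rank $m\ge3$;
\item[(II)] $R=2\theta^2\wedge C$, where $\theta$ is a non-zero covector and $C$ has rank at least two on $\ker\theta$.
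\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to work at the given point. Differentiating \eqref{hatR} and using \eqref{chaki}, we get
\[
(\hn_w\hR)(u,v)z=R(u,v,z,w)a+R(u,v,z,a)w+Q(w,u,z)v-Q(w,v,z)u.
\]
Take $E=(\hn_x\hR)(x,v)$ and set $\ell_x(v)=J_x(v,a)+Q(x,x,v)$, so that $\ell_x(x)=q(x)$. Then
\[
Ex=q(x)v-\ell_x(v)x,\qquad Ey\equiv J_x(v,y)a+Q(x,x,y)v\pmod x.
\]
For $q(x)\ne0$ put $\theta_x=\ell_x/q(x)$. Equation \eqref{stab} becomes
\begin{equation}\label{key}
R(v,y,y,x)=\theta_x(v)J_x(y,y)-\theta_x(y)J_x(v,y).
\end{equation}

Fix $x$ with $q(x)\ne0$ and $J_x\ne0$, and write $\theta=\theta_x$, $J=J_x$ and $H=\ker\theta$. The hyperplane $H$ is complementary to $x$. By \eqref{key}, the form $R(\cdot,\cdot,\cdot,x)$ is totally skew on $H$, so it vanishes there by the first Bianchi identity.

Next differentiate \eqref{key} with respect to $x$ in a direction $w\in H$, and let $K(w,\cdot)$ be the derivative of $\theta_x$. For $v,y\in H$ we obtain
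\[
R(v,y,y,w)=K(w,v)J(y,y)-K(w,y)J(v,y).
\]
Taking $w=y$ shows that $K(y,\cdot)$ and $J(y,\cdot)$ are linearly dependent on $H$, first when $J(y,y)\ne0$ and then for all $y\in H$. If $J$ has rank one, it follows that $R$ vanishes on $H$. Otherwise $K=\lambda J$ on $H$, by (F2). In both cases $R=\lambda J\wedge J$ on $H$ for some $\lambda$. We have now found all the components of $R$:
\[
R=2\theta^2\wedge J+\lambda J\wedge J.
\]
The hypothesis on $\cN$ gives $\operatorname{rank}J\ge2$. If $\lambda=0$, this is (II). Otherwise $R=\lambda^{-1}(\theta^2+\lambda J)\wedge(\theta^2+\lambda J)$, which is (I).
\end{proof}

\begin{lemma}\label{degenerate}
Case (II) does not occur.
\end{lemma}
\begin{proof}
In case (II), $\theta$ is, up to scale, the only common linear factor of the $2$-forms $R(\cdot,\cdot,z,w)$. Hence $H=\ker\theta$ is a smooth $\hn$-parallel distribution. Locally let $e$ be its unit normal, normalise $\theta=\ip{e}{\cdot}$, and put $\beta=A(e)$. That $H$ is $\hn$-parallel means
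\begin{equation}\label{normal}
\nabla_ue=\theta(u)(a-\beta e).
\end{equation}
The tensor $R$ vanishes whenever three of its arguments lie in $H$.

Let $x,y$ be sections of $H$. Since $\theta([x,e])=A(x)$, equation \eqref{normal} gives
\[
J_e(x,y)=\ip{R(x,e)e}{y}=(\nabla_xA)(y)-A(x)A(y)=P(x,y).
\]
Applying \eqref{stab} to $E=\hR(e,x)$ and the pair $(e,y)$ gives $P(e,x)J_e(y,y)=P(e,y)J_e(x,y)$. Thus $P(e,\cdot)|_H$ is a multiple of $J_e(y,\cdot)$ whenever $J_e(y,y)\neq0$. As $J_e$ has rank at least two, $P(e,\cdot)|_H=0$. Therefore $P=J_e+P(e,e)\theta^2$.

The Ricci identity for $A$ reads
\[
(\nabla_uP)(v,w)-(\nabla_vP)(u,w)=-R(u,v,w,a)+A(u)P(v,w)-A(v)P(u,w).
\]
For $(u,v,w)=(e,y,y)$ the right side is zero. By \eqref{normal} the left side is $J'_e(y,y)=4\beta J_e(y,y)$. Hence $\beta=0$, and $P(e,e)=-A(\nabla_ee)=-|a|^2$.

It follows that $\nabla_u(\rho e)=\rho(\theta(u)a-A(u)e)$, so $\rho e$ is a local Killing field. Along a geodesic it is a Jacobi field, and so its length $\rho$ is bounded on bounded intervals. By \eqref{ode}, a geodesic with $J_{\gamma'}\ne0$ therefore never leaves $\Omega$.

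Suppose that $J_e(v,v)>0$ for some $v\in H$. The geodesic with velocity $v$ stays tangent to $H$, and along it $P(\gamma',\gamma')=\tr J_{\gamma'}$, which stays positive by \eqref{ode}. Then $\rho$ is positive and strictly concave on $\RR$, which is impossible. So $P\le0$, and $\rho$ and $\rho^2$ are convex along geodesics. Lemma~\ref{recurrence} gives $A=0$. Then $P=0$ and $J_e=0$, a contradiction.
\end{proof}

In the next proof, the quadratic first integral is of the kind familiar from geodesically equivalent metrics (\cite{MT}). The construction of the quadric is a version of the classical Maschke--Pick--Berwald theorem (see \cite{NS}).

\begin{lemma}\label{quadric}
In case (I), either $M$ is locally symmetric or its universal cover is isometric to $\mathcal E\times\RR^{n-m}$, where $\mathcal E\subset\RR^{m+1}$ is an ellipsoid.
\end{lemma}
\begin{proof}
The tensor $\rho^{-2}R$ is $\hn$-parallel. By (F3), we can choose $B$ on the universal cover of $\Omega$ so that $\rho^{-1}B$ is $\hn$-parallel. Equivalently,
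\begin{equation}\label{codazzi}
(\nabla_uB)(x,y)=A(u)B(x,y)+A(x)B(u,y)+A(y)B(u,x).
\end{equation}
It also follows that $B(\hR(u,v)x,x)=0$. By \eqref{hatR}, this says that $(P+\sigma B^2)x$ and $Bx$ are linearly dependent. By (F2), there is a smooth function $k$ with
\begin{equation}\label{P}
P=\sigma(kB-B^2).
\end{equation}

\emph{Step 1: $\Omega=M$.} Let $\pi$ be the orthogonal projection onto $\cN^\perp=(\ker B)^\perp$. By Lemma~\ref{nullity}, $\pi$ is parallel and $\pi a=a$. Put $L=\rho^{-1}B^{-1}$ on $\cN^\perp$ and $L=0$ on $\cN$. Equation \eqref{codazzi} gives
\[
\nabla_uL=-La\otimes\pi u-\pi u\otimes La,\qquad \det(L|_{\cN^\perp})=c\rho^2,
\]
with a constant $c\ne0$. Hence $F(v)=\ip{Lv}{v}-(\tr L)|\pi v|^2$ is invariant under the geodesic flow $\Phi$, as long as the geodesic stays in $\Omega$.

Let $\gamma([0,r_0))\subset\Omega$. For $r<r_0$ we have $F=F\circ\Phi_{-r}$ near $\gamma'(r)$. Since $\Phi$ is smooth on all of $TM$, the chain rule shows that the fibre Hessian of $F$ at $\gamma'(r)$ is bounded as $r\to r_0$. This Hessian is $2(L-(\tr L)\pi)$. So $L$ is bounded, then so is $\rho$, and then so is $B^{-1}=\rho L$. Thus $|R|$ stays away from zero, and $\gamma(r_0)\in\Omega$. No geodesic leaves $\Omega$, so $\Omega=M$.

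\emph{Step 2: the universal cover lies on a quadric.} The form $B$ satisfies the Gauss and Codazzi equations. So there is an isometric immersion $\iota$ of the universal cover into Euclidean space $\RR^{n+1}$ if $\sigma=1$, or into Minkowski space if $\sigma=-1$. Its normal $N$ and the flat connection $\bar\nabla$ satisfy
\[
\ip NN=\sigma,\qquad\bar\nabla_uv=\nabla_uv+\sigma B(u,v)N,\qquad\bar\nabla_uN=-Bu.
\]
Define a field of self-adjoint operators of the ambient space by
\[
Tv=\rho(Bv+A(v)N),\qquad TN=\rho(\sigma a+kN).
\]
At a point where $\nabla_uv=0$, equations \eqref{codazzi} and \eqref{P} give
\[
\bar\nabla_u(Tv)=\rho B(u,v)(a+\sigma kN)=T(\bar\nabla_uv).
\]
Therefore $\bar\nabla_uT=\chi(u)N\otimes N$ for a $1$-form $\chi$. Taking the exterior derivative gives $\chi(u)Bv=\chi(v)Bu$. So $\chi=0$ and $T$ is constant.

Since $\bar\nabla_u(-\rho N)=Tu$, we have $-\rho N=T\iota+b$ for a constant vector $b$. Hence $\frac12\ip{T\iota}{\iota}+\ip b\iota$ is constant.

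\emph{Step 3: identifying the quadric.} By \eqref{chaki},
\begin{equation}\label{grad}
u(|R|^2)=4|R|^2\ip au+8\ip{R(a,\cdot,\cdot,\cdot)}{R(u,\cdot,\cdot,\cdot)}=\ip{Sa}{u},
\end{equation}
with $S$ positive definite. At a critical point of $|R|^2$ we therefore have $a=0$, and the Hessian is $SP$. Testing on eigenvectors of $P$ shows that $P\ge0$ at a minimum and $P\le0$ at a maximum. At either point, $T$ has the eigenvector $N$ with eigenvalue $\lambda_0=\rho k$, and its other eigenvalues $\lambda_1,\dots,\lambda_n$ are those of $\rho B$. The eigenvalues of $\rho^2P$ are $\sigma(\lambda_0\lambda_i-\lambda_i^2)$.

If $\sigma=1$, the minimum gives $\lambda_0\lambda_i\ge\lambda_i^2$. So $T$ is semidefinite of rank $m+1$. Its kernel is $\cN$, which is orthogonal to $b=-\rho N-T\iota$. The quadric is thus a cylinder $\mathcal E\times\RR^{n-m}$ over an ellipsoid. A local isometry from a complete connected manifold to this simply connected cylinder is an isometry.

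If $\sigma=-1$, the normals at the maximum and the minimum are timelike, so they are not orthogonal. Hence $\lambda_0$ is the same at the two points, and so is the rest of the spectrum. The two inequalities give $\lambda_i\in\{0,\lambda_0\}$. Thus $T$ is $\lambda_0$ times an orthogonal projection with a kernel of dimension $n-m$. This kernel equals $\cN$ at every point, since $T$ vanishes on $\cN$. So $T$ preserves every tangent space, $A=0$, and $M$ is locally symmetric.
\end{proof}

We say that $M$ is \emph{of surface type} if every point where $R\ne0$ has a neighbourhood isometric to the product of a surface and an open subset of $\RR^{n-2}$. We say that $M$ is \emph{of ellipsoid type} if its universal cover is isometric to $\mathcal E\times\RR^{n-m}$, where $\mathcal E\subset\RR^{m+1}$ is an ellipsoid that is not a sphere and $m\ge3$.

\begin{theorem}\label{class}
A compact and connected Riemannian manifold is Jacobi-recurrent if and only if it is locally symmetric, of surface type, or of ellipsoid type. In particular, every compact and connected Riemannian manifold that is pseudosymmetric in the sense of Chaki is of one of these three kinds.
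\end{theorem}
\begin{proof}
Let $M$ be Jacobi-recurrent. If $\cN$ has codimension two on every component $\Omega$, then Lemma~\ref{nullity} and the local de Rham theorem show that $M$ is of surface type. Otherwise, choose $\Omega$ on which the codimension is at least three.

Suppose that $q\equiv0$ on $\Omega$. By \eqref{ode}, $\rho^2$ is a polynomial of degree at most two along each geodesic, so those with $J_{\gamma'}\ne0$ stay in $\Omega$ for all time. Along them this polynomial is positive on $\RR$, and hence convex. By Lemma~\ref{recurrence}, $M$ is locally symmetric. If $q\not\equiv0$, the claim follows from Lemmas~\ref{algebra}--\ref{quadric}.

Conversely, the first two kinds are clearly Jacobi-recurrent, and flat factors do not affect the property. Let $\mathcal E=\{z:\ip{Tz}z=1\}$, with $T$ positive definite, and put
\begin{equation}\label{rho}
\rho(z)=|Tz|,\qquad A=-\dd\log\rho,\qquad N=-Tz/\rho.
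\end{equation}
Then $\rho B(x,y)=\ip{Tx}y$ and $\ip{TN}y=\rho A(y)$ for tangent $x,y$. Differentiating the first identity gives \eqref{codazzi}. Applied to $J_v=B(v,v)B-Bv\otimes Bv$, this gives $J'_v=4A(v)J_v$.

Finally, \eqref{chaki} implies $J'_v=4A(v)J_v$, which proves the last assertion.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{main}
Let $M$ be a compact and connected Riemannian manifold of dimension at least two. As $d\to0$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $M$ is locally symmetric or of surface type, and $\Delta(d)=O(d^k)$ for every $k$.
\item[(b)] $M$ is of ellipsoid type, and $\Delta(d)\asymp d^{14}$.
\item[(c)] $M$ is of none of these kinds, and $\Delta(d)\asymp d^6$.
\end{enumerate}
In case (a), $\Delta(d)=0$ for all $d<\operatorname{inj}(M)$ if $M$ is locally symmetric, two-dimensional or real-analytic.
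\end{theorem}
\begin{proof}
Case (c) follows from Theorem~\ref{class} and Proposition~\ref{six}.

If $M$ is locally symmetric, then $J(r)$ is constant. So $D(0,t)=D(0,-t)$, and the midpoint has zero loss.

Let $M$ be of surface type. Along a geodesic, $J(r)$ has rank at most one, and its image is locally constant where $J\ne0$. Near a zero $r_0$ of finite order $j$, the matrix $(r-r_0)^{-j}J(r)$ is continuous and has rank one, so the image is the same on both sides. If $J$ has no zero of infinite order in $[-t,t]$, Proposition~\ref{exact} therefore applies. If it has such a zero, then $J=O(t^k)$ on $[-t,t]$ for every $k$. This is uniform in the geodesic, because each covariant derivative of $R$ is bounded. Then $D=I+O(t^k)$, which proves (a). In the analytic case, a zero of infinite order forces $J\equiv0$. When $n=2$, Proposition~\ref{exact} always applies.

Let $M$ be of ellipsoid type. Along every lifted geodesic $J(r)=\rho^{-4}J_0$, with $\rho$ as in \eqref{rho}. Since $\mathcal E$ is compact, Proposition~\ref{fourteen} gives $\Delta(d)=O(d^{14})$.

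For the lower bound, consider unit vectors $v$ tangent to $\mathcal E$. The set on which $(\rho^2)'''\ne0$ is open. It is not empty, for otherwise $\rho^2$ would be a bounded polynomial along every geodesic, and hence constant. This is false, because at the vertices $\rho$ equals the reciprocals of the semi-axes.

The operator $J_v$ is positive definite on the orthogonal complement of $v$ in $T\mathcal E$. At a point with principal curvatures $b_1\ne b_2$, the third principal direction has Jacobi eigenvalues $b_1b_3\ne b_2b_3$. By analyticity, $J_v$ has two distinct non-zero eigenvalues for a dense set of $v$. Some $v$ therefore satisfies both conditions of Proposition~\ref{fourteen}, and (b) follows. The three rates are incompatible, so the cases are exclusive.
\end{proof}

When the curvature has a strict sign, nothing is gained by leaving the geodesic.

\begin{proposition}\label{off}
Suppose that the sectional curvature of $M$ never vanishes. There are $c,r_0>0$ such that
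\[
\delta_o(\mu,\nu)\ge c\min_{p\in[\mu,\nu]}\delta_p(\mu,\nu)
\]
for every point $o$ within distance $r_0$ of both $\mu$ and $\nu$. For such $M$, Theorem~\ref{main} therefore also holds when the loss is minimised over all these points.
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{Examples}

\subsection{Homogeneous spaces}

The simulations of \cite{AP} use the round sphere and $SO(3)$ with its bi-invariant metric. Both are symmetric, so the midpoint has zero loss. By Proposition~\ref{six} and (F1), the midpoint has zero loss for all nearby means only on locally symmetric spaces.

If $|R|$ is constant and $M$ is Jacobi-recurrent, then \eqref{grad}, which uses only \eqref{chaki}, gives $\nabla R=0$. Hence every compact homogeneous space that is not locally symmetric falls under case (c).

\subsection{Surfaces}

On a surface with Gaussian curvature $K$, some point of $[\mu,\nu]$ has zero loss. If $K\neq0$ at the midpoint, \eqref{diff} places this point at signed distance
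\[
s=\frac{K'}{16K}\,d^2+O(d^3)
\]
from the midpoint, where $K'$ is the derivative along the geodesic. The base point should thus be moved in the direction in which $|K|$ increases.

\subsection{Ellipsoids}

On the ellipsoid $\sum z_i^2/\alpha_i^2=1$ we have $\rho^2=\sum z_i^2/\alpha_i^4$. Parametrise $[\mu,\nu]$ by $\tau=\int\rho^{-2}\,\dd r$, normalised to range over $[-h,h]$. The proof of Proposition~\ref{fourteen} shows that the point $\tau=0$ has loss $O(d^{10})$. It also shows that the point
\[
\tau=\frac{h^4}{120}\,\rho^4(\rho^2)'''
\]
has loss $O(d^{14})$, where the derivatives are in arc length and the right side is evaluated at $\tau=0$. These base points depend continuously on $\mu$ and $\nu$. The consistency theorem of \citet[Theorem 4.3]{AP} therefore applies when they are computed from sample Fr\'echet means.

\section{Conclusions and future directions}

We have determined the compact manifolds on which a base point between the means improves on the order $d^6$ of the correlation loss. For analytic metrics, the loss can be removed exactly on locally symmetric spaces and manifolds of surface type, and nowhere else. Ellipsoids form the only intermediate case.

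Two restrictions remain. First, the loss describes concentrated data, and we have not computed the corrections for clouds of positive radius. Second, base points off the geodesic are covered only by Proposition~\ref{off}, whose curvature assumption cannot be dropped. A product of two surfaces of non-constant curvature falls under case (c), yet choosing the point of Proposition~\ref{exact} in each factor gives $G_p(\mu)=G_p(\nu)$. It would be interesting to know whether products are the only way in which leaving the geodesic can improve the order.

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Proposition \ref{metric}}

Let $\Lambda_\mu,\Lambda_\nu$ be the differentials of $\log_p$ at $\mu,\nu$. Then $\log_pX_\varepsilon=\log_p\mu+\varepsilon\Lambda_\mu U+O(\varepsilon^2)$, and likewise for $Y_\varepsilon$. Uniformly in the coupling,
\[
\Rcorr_p(X_\varepsilon,Y_\varepsilon)\longrightarrow\frac{\tr(\Lambda_\nu C\Lambda_\mu^T)}{\norm{\Lambda_\mu}\norm{\Lambda_\nu}},\qquad C=(n+2)\,\mathbb E[VU^T].
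\]
By the Cauchy--Schwarz inequality, $C$ is a contraction. A linear function on the contractions attains its maximum at an isometry $O$, and $C=O$ is realised by $V=OU$. Hence
\[
\delta_p=\frac12\min_O\left\lVert\frac{\Lambda_\mu}{\norm{\Lambda_\mu}}-\frac{\Lambda_\nu O}{\norm{\Lambda_\nu}}\right\rVert^2.
\]
We have $G_p=(\Lambda\Lambda^T)^{-1}$, so $\Lambda$ is $G_p^{-1/2}$ times an isometry. This shows that $\delta_p=0$ if the two matrices $G_p$ agree.

For nearby points both matrices are close to $I$. The upper bound on $\delta_p$ holds because $G\mapsto G^{-1/2}/\norm{G^{-1/2}}$ is smooth and invariant under scaling. The lower bound holds because $\Lambda\mapsto(\Lambda\Lambda^T)^{-1}$ is smooth. Finally, if $p\in[\mu,\nu]$, both matrices fix $\gamma'$. Then $|1-\lambda|\le\norm{G_p(\nu)-\lambda G_p(\mu)}$, so taking $\lambda=1$ costs at most a constant factor.\qed

\subsection{Proof of Proposition \ref{fourteen}}

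Diagonalise $J_0$. For an eigenvalue $\kappa$, the corresponding entry of $D$ is $D_\kappa=y_\kappa/y_0$, where $y_\kappa''+\kappa\rho^{-4}y_\kappa=0$, $y_\kappa(s)=0$ and $y_\kappa'(s)=1$. The Liouville substitution $\tau=\int\rho^{-2}\dd r$, $y=\rho z$ gives
\[
\ddot z+(\kappa+W)z=0,\qquad W=\rho^3\rho'',\qquad\dot W=\tfrac12\rho^4(\rho^2)''',
\]
where dots denote derivatives in $\tau$.

Consider a $\tau$-interval with centre $c$ and length $l$. Let $z_\kappa$ be the value at one end of the solution that vanishes, with unit inward derivative, at the other. By constancy of the Wronskian, the choice of end does not matter. Also $D_\kappa=z_\kappa/z_0$.

Put $w=\kappa+W$. Rescale the interval to length one and iterate the Volterra equation. This shows that $\log(z_\kappa/l)$ is smooth and even in $l$. It also shows that the coefficient of $l^j$ is a universal polynomial of weight $j$ in the derivatives of $w$ at $c$, the $i$th derivative having weight $i+2$. The pure powers of $w$ are determined by the case of constant $w$, that is, by the series of $\log(\sin x/x)$. So, for universal constants $c_1,\dots,c_4$,
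\[
\log\frac{z_\kappa}l=-\frac{w}{6}l^2-\Bigl(\frac{w^2}{180}+c_1\ddot w\Bigr)l^4-\Bigl(\frac{w^3}{2835}+c_2w\ddot w+c_3\dot w^2+c_4w^{(4)}\Bigr)l^6+O(l^8).
\]
Subtracting the case $\kappa=0$ gives $\log D_\kappa=-\kappa F_\kappa(c,l)+O(l^8)$, where
\[
F_\kappa(c,l)=\frac{l^2}6+\frac{\kappa+2W(c)}{180}\,l^4+\Bigl(\frac{\kappa^2+3\kappa W(c)+3W(c)^2}{2835}+c_2\ddot W(c)\Bigr)l^6.
\]

Let $[\mu,\nu]$ correspond to $[-h,h]$, so that $h\asymp d$, and let $p$ correspond to $\tau=\xi$. Put
\[
H_\kappa(\xi)=F_\kappa\bigl(\tfrac{\xi+h}2,h-\xi\bigr)-F_\kappa\bigl(\tfrac{\xi-h}2,h+\xi\bigr).
\]
By Proposition~\ref{metric}, $\delta_p^{1/2}\asymp\max_\kappa|\kappa H_\kappa(\xi)+O(h^8)|$. With $W$ and $\dot W$ evaluated at $\tau=0$, expansion gives, for $|\xi|\le h$,
\begin{equation}\label{H}
H_\kappa(\xi)=\omega+\frac{\kappa\dot W}{945}h^7-\frac23h\xi-\frac2{45}(\kappa+2W)(h^3\xi+h\xi^3)+O(h^4|\xi|+h^8),
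\end{equation}
where $\omega=\dot Wh^5/90+O(h^7)$ depends on neither $\kappa$ nor $\xi$. The choice $\xi=\dot Wh^4/60$ makes every $H_\kappa$ of order $O(h^7)$. This proves the upper bound, with the stated uniformity.

Now let $\kappa_1\ne\kappa_2$ be non-zero eigenvalues, and let $\xi$ minimise the loss. By the upper bound, $H_{\kappa_1}(\xi)=O(h^7)$. So \eqref{H} forces $\xi=\dot Wh^4/60+O(h^6)$, and then
\[
H_{\kappa_1}(\xi)-H_{\kappa_2}(\xi)=(\kappa_1-\kappa_2)\Bigl(\frac1{945}-\frac1{1350}\Bigr)\dot Wh^7+O(h^8)=\frac{(\kappa_1-\kappa_2)\dot W}{3150}\,h^7+O(h^8).
\]
If $(\rho^2)'''(0)\ne0$, then $\dot W$ has a non-zero limit as $d\to0$, and the lower bound follows.\qed

\subsection{Proof of Lemma \ref{structure}}

At a point of $\Omega$ we have $J'_v=\lambda(v)J_v$, where $\lambda$ is a homogeneous rational function of degree one. Its reduced denominator divides every entry of $J_v$. If the denominator were not constant, it would vanish at a non-zero vector of every complex $2$-plane. Then $R(x,y,y,x)$ would vanish identically, contrary to $R\ne0$. So $\lambda=4A$ is linear. The form $A$ is smooth, since $4A(v)=\ip{J'_v}{J_v}/\norm{J_v}^2$ on a local frame of vectors with $J_v\ne0$.

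The right side of \eqref{chaki} has the symmetries of $\nabla R$, and its value at $(v;x,v,v,x)$ is $4A(v)J_v(x,x)$. So \eqref{chaki} follows from (F1). It can be rewritten as $\hn R=-2A\otimes R$.

The formula for the curvature of a modified connection gives \eqref{hatR} with the additional term $\dd A(u,v)x$, where $\dd A(u,v)=P(u,v)-P(v,u)$. For $E=\hR(u,v)$, the Ricci identity gives
\[
R(Ex,y,y,x)+R(x,Ey,y,x)=\dd A(u,v)R(x,y,y,x).
\]
Take $(x,y)=(u,v)$. On the left, the two terms containing $R(u,v)$ cancel, and the rest equals $3\,\dd A(u,v)R(u,v,v,u)$. Hence the polynomial $\dd A(u,v)R(u,v,v,u)$ is zero, and $\dd A=0$. This proves \eqref{hatR}, and \eqref{stab} for $E=\hR(u,v)$. Applying $\hn_w$ and using $\hn R=-2A\otimes R$ gives the other case of \eqref{stab}.\qed

\subsection{Proof of Lemma \ref{nullity}}

The distribution $\cN$ is $\hn$-parallel and has codimension at least two. For $z\in\cN$, the vector $\hR(u,v)z=P(u,z)v-P(v,z)u$ lies in $\cN$. Taking $u,v$ independent modulo $\cN$ gives $P(\cdot,z)=0$.

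For a section $z$ of $\cN$ we have $\nabla_uz\equiv-A(z)u$ modulo $\cN$. In particular, a geodesic tangent to $\cN$ remains tangent to it while in $\Omega$. Along such a geodesic $\rho''=0$, and $\rho^2|R|$ is constant by \eqref{chaki}. So $|R|$ cannot tend to zero in finite time, and the geodesic stays in $\Omega$. A positive affine function on $\RR$ is constant. Hence $A(z)=0$, and $\cN$ is parallel.\qed

\subsection{Proof of Lemma \ref{recurrence}}

By \eqref{ode}, $\rho^4\norm{J_{\gamma'}}$ is constant, so the geodesics in question never leave $\Omega$. Almost every unit vector $v$ over $\Omega$ has $J_v\ne0$. By Poincar\'e's recurrence theorem for the geodesic flow of $M$, almost every $v$ is also a limit of $\gamma'(r)$ along sequences $r\to+\infty$ and $r\to-\infty$. The convex function $\rho^2$ is bounded along both sequences, so it is constant. Thus $A(v)=0$ for almost every $v$, and $A=0$.

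If $A=0$, then $\nabla R=0$ on $\Omega$. So $|R|$ is constant there, $\Omega$ is closed, and $\Omega=M$.\qed

\subsection{Proof of Proposition \ref{off}}

Put $x=\log_o\mu$, $y=\log_o\nu$, $G_x=G_o(\mu)$ and $G_y=G_o(\nu)$. We may assume that $\mu\neq\nu$ and $0<|x|\le|y|$. Choose $\lambda$ to minimise $\eta=\norm{G_y-\lambda G_x}$. For small $r_0$, $\lambda$ is close to $1$ and $\delta_o\asymp\eta^2$. By \eqref{G}, the matrix $G_y-I$ vanishes on $y$ and is definite on $y^\perp$, with eigenvalues of size $|y|^2$. The corresponding statement holds for $G_x-I$, with the same sign.

We claim that $|1-\lambda|+|x\wedge y|\lesssim\eta$. Suppose first that $|\ip xy|\ge|x||y|/2$. We have
\[
(G_y-I)x+(1-\lambda)x=O(\eta|x|).
\]
The inner product with $y$ gives $|1-\lambda|\lesssim\eta$. Then $|y||x\wedge y|\asymp|(G_y-I)x|\lesssim\eta|x|$, as required. If instead $|\ip xy|<|x||y|/2$, we use
\[
\frac{\ip{(G_y-I)x}x}{|x|^2}=\lambda-1+O(\eta),\qquad\lambda\frac{\ip{(G_x-I)y}y}{|y|^2}=1-\lambda+O(\eta).
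\]
The left sides have the same sign, and the first has size $|y|^2$. Adding them gives $|y|^2\lesssim\eta$, and the claim follows again.

The point $\nu$ is within $O(|x\wedge y|/|x|)$ of the geodesic through $o$ and $\mu$. This geodesic is also a straight line in normal coordinates at $\mu$, so $|\log_\mu o\wedge\log_\mu\nu|\lesssim\eta$. Projecting $\log_\mu o$ onto the line of $\log_\mu\nu$, we find a point $p=\gamma(s)$ on the prolonged geodesic through $\mu$ and $\nu$ with $\operatorname{dist}(o,p)\lesssim\eta/d$. In a local orthonormal frame, $G$ is a smooth function of its two points. Therefore
\[
\norm{G_p(\nu)-G_p(\mu)}\le\norm{G_y-G_x}+O(d\operatorname{dist}(o,p))\lesssim\eta.
\]
If $|s|\le t$, this gives $\delta_p\lesssim\delta_o$. If $|s|>t$, integrate
\[
\partial_rG_p(\gamma(r))=-\tfrac23(r-s)J(s)+O(|r-s|^2)
\]
over $[-t,t]$. Since $\norm{J}$ is bounded below and $r-s$ has constant sign, we get $t^2\lesssim\eta$. The midpoint, whose loss is $O(t^6)$, then gives the required bound.\qed

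\end{document}
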